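# The Price of Heterogeneity for Max-Cut in the Pass-Efficient Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Drineas, Kannan, and Mahoney showed that three passes and constant space suffice to estimate the Max-Cut of a weighted graph to within $\epsilon n^2$ times the root-mean-square weight, rather than the largest weight. We ask what it costs to use the $r$-th power mean of the weights instead, and whether passes lower that cost. For nonnegative weights, fixed $r$, small $\epsilon$, and $n$ large in terms of $\epsilon$ and $r$, the cost is $B=\epsilon^{-4}$ when $2\le r\le\infty$ and $B=\epsilon^{-2-r/(r-1)}$ when $1<r\le 2$. One pass and $O(B)$ words suffice, and every randomized $p$-pass algorithm needs $\Omega(B/p)$ bits. Thus the Frobenius norm marks exactly the point at which heterogeneity stops being free. We also prove that, for small $\epsilon$, estimating the Max-Cut value of a simple graph to within a factor $1\pm\epsilon$ in $p$ passes requires $\Omega(\min\{n^2,n/\epsilon^2\}/p)$ bits. The lower bounds come from two-party communication bounds that hold for any number of rounds.

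**Keywords:** Max-Cut; pass-efficient algorithms; heterogeneous graphs; communication complexity

## 1. INTRODUCTION

### 1.1. Background

Let $A$ be the nonnegative weighted adjacency matrix of a graph on $n$ vertices, and let $\mathrm{MC}[A]$ be the weight of its maximum cut. If no weight exceeds $W_{\max}$, then $\mathrm{MC}[A]$ can be estimated to within $\epsilon n^2W_{\max}$ from a uniform sample of $\mathrm{poly}(1/\epsilon)$ vertices [1, 15, 18, 26]. The optimal sample size, $\Theta(\epsilon^{-2})$, was found recently [4, 5, 21].

This guarantee says little when a few weights are far larger than the rest. For such heterogeneous graphs, Drineas, Kannan, and Mahoney [12] obtained the error $\epsilon n\|A\|_F$. Their algorithm spends three passes computing and applying nonuniform sampling probabilities, and it uses space $\exp(\mathrm{poly}(1/\epsilon))$. Both error bounds belong to one scale. Define

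$$W_r(A)=\Big(\frac1{n^2}\sum_{i,j}A_{ij}^r\Big)^{1/r},\qquad W_\infty(A)=W_{\max},$$

and ask for an estimate $Z$ with

$$|Z-\mathrm{MC}[A]|\le\epsilon n^2W_r(A).\tag{1}$$

The classical guarantee is $r=\infty$, that of [12] is $r=2$, and $r=1$ is equivalent to relative error. The guarantee becomes stronger as $r$ decreases. This suggests two questions. *Is there anything special about the Frobenius norm on this scale? And can extra passes, which let an algorithm choose what to keep after looking at the data, reduce the space that (1) requires?*

Answering them requires multi-pass lower bounds with the correct dependence on $\epsilon$, and we know of no earlier ones. One line of work treats constant approximation ratios. Beating the ratio $1/2$ requires $\Omega(n)$ space in one pass [22]. In $p$ passes, Fei, Minzer, and Wang [13, 14] proved that it requires $\Omega(\sqrt n/p)$ space, and $n^{1-o(1)}$ space if $p=o(\log n)$. For certain other constraint satisfaction problems they obtain $\Omega(n/p)$. These results concern much coarser approximations than ours, and ours do not imply them.

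A second line of work obtains bounds of order $n/\epsilon^2$, but without interaction. Such bounds are known for sketches that preserve all cuts [2]. Liu, Nguyen, Singer, and Woodruff [24] prove them, with an extra logarithmic factor, for one-pass algorithms that either output a cut or are deterministic. For the error $\epsilon n^2$, He [21] proved that $\Omega(\epsilon^{-4})$ entries must be read by nonadaptive algorithms and $\Omega(\epsilon^{-3})$ by adaptive ones.

### 1.2. Summary of Main Result

Let $r'=r/(r-1)$ be the conjugate exponent, let $\kappa=\max\{2,r'\}$, and put

$$B_r(n,\epsilon)=\min\{n,\epsilon^{-2}\}\cdot\min\{n,\epsilon^{-\kappa}\}.\tag{2}$$

For $r=1$ the second factor is $n$. Our main result, stated precisely as Theorem 4, is that (1) can be achieved in one pass with $O(B_r)$ words. For $\epsilon$ below a constant and $n$ above a constant, it cannot be achieved in $p$ passes with $o(B_r/p)$ bits. Here $r$ is fixed. For large $n$ the bounds are as follows.

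| Error in (1) | Space |
|---|---|
| $2\le r\le\infty$ | $\epsilon^{-4}$ |
| $1<r\le2$ | $\epsilon^{-2-r/(r-1)}$ |
| $r=1$ | $n\epsilon^{-2}$ |

So passing from $W_{\max}$ to $\|A\|_F/n$ costs nothing, and every further step raises the exponent of $1/\epsilon$. At no point of the scale can a constant number of passes improve the worst case by more than a constant times the word length.

Theorem 5 gives the corresponding answer for simple graphs of maximum degree $\Delta$ and error $\epsilon n\Delta$. In the same sense, the space is $\min\{n\Delta,\ n/(\Delta\epsilon^4)\}$. It follows that the two-party randomized communication complexity of $(1\pm\epsilon)$-approximating the Max-Cut value is $\min\{n^2,n/\epsilon^2\}$, up to a logarithmic factor. It also follows that the bound $\Omega(\epsilon^{-4})$ of [21] holds for adaptive algorithms.

The upper bounds follow quickly from a theorem of Bender and Krauthgamer [5]. The lower bounds are the contribution of this article.

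### 1.3. Summary of Intermediate Results

The first intermediate result, Theorem 3, concerns two players who each hold an $N\times d$ sign matrix. They need $\Omega(Nd)$ bits to detect whether some column of the entrywise product is a noisy codeword. The proof combines the corruption and direct-sum arguments for set disjointness [3, 25] with a discrepancy estimate, in the spirit of [10]. Noisy codewords were used for communication lower bounds in [20], and sparse parity systems for testing lower bounds in [8].

The second, Lemma 4, expresses this detection problem as a quadratic program in $O(N)$ signs whose two cases differ by $\Omega(N\sqrt d)$. A Hadamard matrix lets the program select a column. Hadamard encodings have also been used in lower bounds for cut sketches [11].

The third, Lemma 6, replaces the few heavy edges of the program by many light ones. It uses a random embedding of $\ell_2$ into $\ell_1$, a device familiar from hardness results for operator norms [7].

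### 1.4. Outline of the Paper

Section 2 fixes the model and states the results that we quote. Section 3 proves the communication bound. Section 4 presents the algorithm and states and proves the main theorems. Section 5 concludes.

## 2. REVIEW OF RELEVANT BACKGROUND

### 2.1. Notation and the Model

We write $|x|$ for the Euclidean norm, $x\circ y$ for the coordinatewise product, and $M^{(t)}$ for the $t$-th column of $M$. The norm $\|M\|_{\infty\to1}$ is the maximum of $x^TMv$ over sign vectors $x,v$. Logarithms are to base 2. Adjacency matrices are symmetric and nonnegative with zero diagonal, so that

$$\mathrm{MC}[A]=\max_{\sigma\in\{\pm1\}^n}\frac14\sum_{i,j}A_{ij}(1-\sigma_i\sigma_j).$$

A polynomial that is affine in each variable attains its maximum over $[-1,1]^k$ at a sign vector. Consequently, the *$b$-fold blow-up* of a graph, which replaces each vertex by $b$ mutually nonadjacent copies, has Max-Cut exactly $b^2$ times that of the graph.

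A *$p$-pass algorithm* knows $n$ and reads the weighted edges $p$ times in an adversarial order, each edge appearing once per pass. It must succeed on every input with probability at least $3/4$. A *word* holds a vertex name or a sum of weights. It has $O(\log n)$ bits when the weights are polynomially bounded integers.

In the *two-party model*, the pairs of vertices are divided between Alice and Bob by a partition known to both. Each player knows the weights of his or her own pairs. They share random bits, may use any number of rounds, and must succeed with probability at least $3/4$. A $p$-pass algorithm with $S$ bits of memory gives a protocol with at most $2pS+1$ bits, since the players can hand the memory back and forth.

### 2.2. Review of Vertex Sampling

Given independent uniform vertices $i_1,\dots,i_q$, define the $q\times q$ matrix

$$\hat A_{st}=(n/q)^2A_{i_si_t}.\tag{3}$$

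**Theorem 1** ([5, Theorem 2.1]). *For every nonnegative weighted adjacency matrix $A$,*

$$\mathbf E\,\big|\mathrm{MC}[\hat A]-\mathrm{MC}[A]\big|\le48\,n^2W_2(A)/\sqrt q.$$

For uniform probabilities, the statement in [5] has $\frac1n\sum_i(\frac1n\sum_jA_{ij}^2)^{1/2}$ in place of $W_2(A)$. That quantity is at most $W_2(A)$ by concavity.

### 2.3. Review of Codes and Random Sums

The next theorem says that $(4,64)$-regular low-density parity-check codes can have linear distance.

**Theorem 2** (Gallager [16, Chapter 2]). *There is a constant $\eta>0$ such that, for every sufficiently large multiple $N$ of $64$, there are $4$-element sets $\Gamma(1),\dots,\Gamma(N)\subseteq[N/16]$ with the following properties. Every element lies in $64$ of the sets. For every $U\subseteq[N]$ with $0<|U|<\eta N$, some element lies in an odd number of the sets $\Gamma(i)$, $i\in U$.*

We also use the Berry–Esseen theorem in $L^1$, which holds with constant 1 [19]. For a uniform sign vector $g$ and any vector $z$, it gives

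$$\Big|\mathbf E|\langle g,z\rangle|-\sqrt{2/\pi}\,|z|\Big|\le\max_k|z_k|.\tag{4}$$

The following lemma is standard; compare [26].

**Lemma 1.** *If $g_1,\dots,g_m$ are independent random vectors in $\mathbb R^k$, then*

$$\mathbf E\max_{\xi\in\{\pm1\}^k}\Big|\sum_i\big(|\langle g_i,\xi\rangle|-\mathbf E|\langle g_i,\xi\rangle|\big)\Big|\le4\sum_{j=1}^k\Big(\sum_i\mathbf E\,g_{ij}^2\Big)^{1/2}.$$

*Proof.* Introduce independent random signs $\varepsilon_i$. Symmetrization and the contraction principle [23, Theorem 4.12] each cost a factor of 2. They bound the left side by $4\,\mathbf E\|\sum_i\varepsilon_ig_i\|_1$. Now apply the Cauchy–Schwarz inequality in each coordinate. ∎

## 3. DETECTING A NOISY CODEWORD AMONG THE COLUMNS OF A MATRIX

Let $\nu$ be a distribution on $\{\pm1\}^N$, and write $\hat\nu(U)=\mathbf E_{w\sim\nu}\prod_{i\in U}w_i$. Alice receives $X\in\{\pm1\}^{N\times d}$ and Bob receives $X'\in\{\pm1\}^{N\times d}$, drawn from one of two distributions.

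- Under $\mathcal D_0$, the matrices are independent and uniform.
- Under $\mathcal D_1$, we first draw them from $\mathcal D_0$. We then pick $t\in[d]$ uniformly and $w\sim\nu$, and replace the $t$-th column of $X'$ by $X^{(t)}\circ w$.

In both cases each player's matrix, taken alone, is uniform.

**Theorem 3.** *Suppose that $|\hat\nu(U)|\le2^{-\gamma N}$ for every nonempty $U$. Then, for every protocol that communicates at most $s$ bits, the distributions of the transcript under $\mathcal D_0$ and $\mathcal D_1$ have total variation distance at most*

$$\frac2{\gamma N}\Big(\frac sd+2\Big)+2^{-\gamma N/2}.$$

*Proof.* By convexity we may fix the random bits. The transcripts then partition the inputs into at most $2^s$ rectangles. Fix a nonempty rectangle $R=R_1\times R_2$.

Let $f_t$ be the density, relative to the uniform measure, of the $t$-th column of a uniform element of $R_1$. Define $g_t$ in the same way from $R_2$. Then

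$$\mathcal D_1(R)=\mathcal D_0(R)\cdot\frac1d\sum_{t=1}^d\mathbf E_{z,w}\big[f_t(z)\,g_t(z\circ w)\big],\tag{5}$$

where $z$ is uniform and $w\sim\nu$. Put $D(f)=\mathbf E[f\log f]$. Subadditivity of entropy gives

$$\sum_t\big(D(f_t)+D(g_t)\big)\le\log\frac1{\mathcal D_0(R)}.\tag{6}$$

Let $\Lambda=2^{\gamma N/2}$. For a density $f$, let $\bar f$ equal $f$ where $f\le\Lambda$ and zero elsewhere. Since $u\log u\ge-1$ for all $u\ge0$,

$$1-\mathbf E\bar f\le\frac{D(f)+1}{\log\Lambda},\qquad\mathbf E\bar f^2\le\Lambda.$$

For two densities $f$ and $g$, the Fourier expansion of $\mathbf E[\bar f(z)\bar g(z\circ w)]$ is $\sum_U\hat{\bar f}(U)\,\hat{\bar g}(U)\,\hat\nu(U)$. By the Cauchy–Schwarz inequality and Parseval's identity, the terms with $U\ne\emptyset$ total at most $2^{-\gamma N}\Lambda$ in absolute value. Since $f\ge\bar f\ge0$ and $g\ge\bar g\ge0$,

$$\mathbf E[f(z)g(z\circ w)]\ge\mathbf E\bar f\;\mathbf E\bar g-2^{-\gamma N/2}\ge1-\frac{2(D(f)+D(g)+2)}{\gamma N}-2^{-\gamma N/2}.$$

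Combining this with (5) and (6) gives

$$\mathcal D_0(R)-\mathcal D_1(R)\le\mathcal D_0(R)\left[\frac2{\gamma N}\Big(\frac1d\log\frac1{\mathcal D_0(R)}+2\Big)+2^{-\gamma N/2}\right].$$

The total variation distance is the sum over $R$ of the positive parts of the left side. The right side is nonnegative, and $\sum_R\mathcal D_0(R)\log(1/\mathcal D_0(R))\le s$. The theorem follows. ∎

We apply Theorem 3 to one particular $\nu$. With $\Gamma$ as in Theorem 2 and $y\in\{\pm1\}^{N/16}$, define the codeword $\chi(y)$ by

$$\chi(y)_i=\prod_{j\in\Gamma(i)}y_j.$$

From now on, $\nu$ is the law of $\chi(y)\circ e$. Here $y$ is uniform, and the $e_i$ are independent signs that equal $-1$ with probability $1/50$. If $0<|U|<\eta N$, then $\hat\nu(U)=0$ by Theorem 2. For larger $U$ we have $|\hat\nu(U)|\le0.96^{\eta N}$. Thus Theorem 3 applies with an absolute constant $\gamma>0$.

## 4. THE SPACE NEEDED TO APPROXIMATE MAX-CUT

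### 4.1. The Algorithm

The algorithm in Fig. 1 samples vertices before it sees the data, and then samples edges among them. This two-stage scheme is known; see [6, 17].

> **BlindMaxCut Algorithm**
>
> **Input:** The edges of $A$, an error parameter $\epsilon\in(0,1)$, and an integer $2\le q\le n$.
>
> **Output:** An estimate $Z$ of $\mathrm{MC}[A]$.
>
> - If $q=n$, let $\hat A=A$. Otherwise pick $q$ independent uniform vertices and let $\hat A$ be given by (3).
> - Let $m=\lceil200q/\epsilon^2\rceil$. If $m\ge q^2$, store $\hat A$ and return $\mathrm{MC}[\hat A]$.
> - Otherwise, compute the total edge weight $\hat w$ of $\hat A$. Draw $m$ independent edges of $\hat A$ with probabilities proportional to their weights.
> - Return $\hat w$ times the largest fraction of the drawn edges that lie in one cut (or $0$ if $\hat w=0$).

**Fig. 1.** The BlindMaxCut algorithm.

### 4.2. Analysis of the Implementation

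Each arriving edge of $A$ determines the corresponding edges of $\hat A$. These are fed to $m$ independent weighted reservoir samplers, so one pass suffices. Afterwards the $2^q$ cuts are examined one at a time. The space used is $O(q\min\{q,\epsilon^{-2}\})$ words.

### 4.3. The Main Theorems

In the following statements $\epsilon_0$, $n_0$, and $\Delta_0$ are positive absolute constants.

**Theorem 4.** *Fix $1\le r\le\infty$, and let $B_r$ be given by (2). The implied constants below depend only on $r$.*

*(i) For $0<\epsilon<1$, there is a one-pass algorithm that achieves (1) on all graphs with nonnegative weights, using $O(B_r(n,\epsilon))$ words.*

*(ii) For $\epsilon\le\epsilon_0$ and $n\ge n_0$, and a suitable partition of the pairs, every two-party protocol that achieves (1) communicates $\Omega(B_r(n,\epsilon))$ bits. Hence every $p$-pass algorithm uses $\Omega(B_r(n,\epsilon)/p)$ bits. This holds even for integer weights of size $O(n)$, and for simple unweighted graphs if $r\ge2$.*

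**Theorem 5.** *Consider estimating $\mathrm{MC}[A]$ to within $\epsilon n\Delta$ on simple unweighted graphs with $n$ vertices and maximum degree at most $\Delta$. Let $\epsilon\le\epsilon_0$ and $\Delta_0\le\Delta\le n$, and put $B=\min\{n\Delta,\ n/(\Delta\epsilon^4)\}$.*

*(i) One pass and $O(B)$ words suffice.*

*(ii) For a suitable partition of the pairs, every two-party protocol communicates $\Omega(B)$ bits. Hence every $p$-pass algorithm uses $\Omega(B/p)$ bits.*

**Corollary 1.** *For $\epsilon\le\epsilon_0$ and $n\ge n_0$, the following hold for simple unweighted graphs.*

*(a) Estimating $\mathrm{MC}[A]$ to within a factor $1\pm\epsilon$ requires $\Omega(\min\{n^2,n/\epsilon^2\})$ bits of communication, and $\Omega(\min\{n^2,n/\epsilon^2\}/p)$ bits of space in $p$ passes.*

*(b) Estimating $\mathrm{MC}[A]$ to within $\epsilon n^2$ requires $\Omega(\min\{n^2,\epsilon^{-4}\})$ adaptive queries to the entries of $A$.*

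*Proof.* For (a), take $\Delta=\min\{n,\lceil\epsilon^{-2}\rceil\}$ in Theorem 5 and note that $\mathrm{MC}[A]\le n\Delta$. For (b), take $\Delta=n$. The owner of a pair can answer a query about it with one bit. ∎

Since $\mathrm{MC}[A]\ge n^2W_1(A)/4$, Theorem 4(i) with $r=1$ matches (a) for constant $p$, up to the word length.

### 4.4. Intuition behind the Lower Bounds

Stack $X$ on top of $X'$ to form a $2N\times d$ matrix $M$. Under $\mathcal D_1$, one column of $M$ nearly satisfies a known system of parity constraints. A Max-Cut instance must therefore do two things: select a column, and check the constraints.

To select a column, we multiply $M$ by a normalized Hadamard matrix. The entries of the product typically have constant size, yet a suitable sign vector $v$ maps it to $\sqrt d$ times any desired column. This factor $\sqrt d$ allows the relative error to be as large as $1/\sqrt d$, and it is the source of the factor $d\approx\epsilon^{-2}$ in (2). Other sign vectors produce mixtures of columns, but there are too few of them to matter.

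To check the constraints, we use $O(N)$ heavy edges. If the selecting edges are spread over a dense graph with weights $O(1)$, then the checking edges need weight $N/\sqrt d$. They contribute about $N^{1/r'}/\sqrt d$ to $W_r$. We can therefore afford $N\approx d^{r'/2}\approx\epsilon^{-r'}$, which is the second factor in (2). For $r>2$ this would force $N$ below $d$. In that range we instead simulate the heavy edges by light ones, and keep $N\approx d$.

### 4.5. Proof of the Upper Bounds

We first extend Theorem 1 by truncation, as is usual for $L^r$ graphons [9].

**Lemma 2.** *For $1<r\le\infty$, the matrix (3) satisfies*

$$\mathbf E\,|\mathrm{MC}[\hat A]-\mathrm{MC}[A]|\le49\,q^{-1/\kappa}n^2W_r(A).$$

*Proof.* For $r\ge2$, use Theorem 1 and $W_2\le W_r$. For $r<2$, we may assume $W_r(A)=1$. Write $A=A'+A''$, where $A'$ keeps the entries that are at most $\tau=q^{1/r}$. Then

$$W_2(A')/\sqrt q\le\tau^{1-r/2}/\sqrt q=q^{-1/r'},\qquad W_1(A'')\le\tau^{1-r}=q^{-1/r'}.$$

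Deleting $A''$ changes $\mathrm{MC}[A]$ by at most $n^2W_1(A'')/2$. It changes $\mathrm{MC}[\hat A]$ by at most the same amount in expectation. Now apply Theorem 1 to $A'$. ∎

For Theorem 4(i), run BlindMaxCut with $q=\min\{n,\lceil(1000/\epsilon)^\kappa\rceil\}$. The space is $O(B_r)$ words. Write $\omega=n^2W_r(A)$, and consider three events.

- $|\mathrm{MC}[\hat A]-\mathrm{MC}[A]|\le\epsilon\omega/2$. This is trivial if $q=n$. Otherwise it has probability at least $0.9$, by Lemma 2 and Markov's inequality.
- $\hat w\le5\omega$. This has probability at least $0.9$, since $\mathbf E\hat w\le n^2W_1(A)/2\le\omega/2$.
- For every cut, the fraction of drawn edges in the cut is within $\epsilon/10$ of the fraction of $\hat w$ in the cut. By Hoeffding's inequality, this fails with probability at most $2^{q+1}e^{-4q}\le0.01$.

All three hold with probability at least $3/4$, and together they give $|Z-\mathrm{MC}[A]|\le\epsilon\omega$.

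For Theorem 5(i), take $q=\min\{n,\lceil10^6n/(\Delta\epsilon^2)\rceil\}$ and $\omega=n\Delta$. Since $W_2(A)\le\sqrt{\Delta/n}$ and $\mathbf E\hat w\le n\Delta/2$, the same argument applies, with Theorem 1 in place of Lemma 2. It uses $O(n/(\Delta\epsilon^4))$ words. Alternatively, the whole graph fits in $O(n\Delta)$ words. ∎

### 4.6. Proof of the Lower Bounds

Throughout, $d$ is a power of 4 that exceeds a sufficiently large absolute constant, and $N$ is a positive multiple of $64d$.

We will turn $(X,X')$ into a graph. Each pair of vertices will be assigned in advance to a player who can compute its weight. Say that such a reduction has *gap* $g$ if there is a number $\mu$ such that

$$\Pr_{\mathcal D_0}[\mathrm{MC}\le\mu]\ge0.9,\qquad\Pr_{\mathcal D_1}[\mathrm{MC}\ge\mu+g]\ge0.9.$$

Suppose that a protocol estimates the Max-Cut of these graphs with error less than $g/2$. Comparing its output with $\mu+g/2$ identifies each of the two distributions with probability at least $0.9\cdot0.75$. This is an advantage of at least $0.35$, so by Theorem 3 the protocol communicates $\Omega(Nd)$ bits. It remains to construct reductions with large gaps.

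**Selecting a column.** Let $M$ be the $2N\times d$ matrix with $X$ on top of $X'$. Let $H$ be the $d\times d$ Hadamard matrix $H_{jk}=(-1)^{\langle j,k\rangle}$, indexed by $\mathbb F_2^{\log d}$. It is symmetric and $H^2=dI$. Put

$$\tilde Y=MH/\sqrt d.$$

Let $Y$ be obtained from $\tilde Y$ by clipping each entry to $[-T,T]$, where $T=10^5$, and let $F=\tilde Y-Y$. Each row of $Y$ is known to one player.

Divide the rows into $N/(32d)$ consecutive groups $J$ of $64d$ rows. Each group belongs to a single player. A subscript $J$ denotes restriction to these rows.

**Lemma 3.** *Under either distribution, with probability at least $0.99$,*

$$\sum_J\|F_J\|_{\infty\to1}\le0.01\,N\sqrt d.\tag{7}$$

*Proof.* The rows of $F_J$ are independent, since each player's matrix is uniform. Let $\rho$ be one of them. It comes from a uniform sign vector $z$, through $\rho_j=\phi(\tilde y_j)$ with $\tilde y=Hz/\sqrt d$. Here $\phi$ is odd and $|\phi(u)|\le u^2/T$. Since $\mathbf E\tilde y_j^4\le3$, we have $\mathbf E\rho_j^2\le\delta^2$, where $\delta=\sqrt3/T$.

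Translating the indices of $z$ by $k$ preserves its distribution and multiplies $\rho_j$ by $(-1)^{\langle j,k\rangle}$. For $j\ne j'$, choose $k$ with $\langle j+j',k\rangle=1$. This shows that $\mathbf E\rho_j\rho_{j'}=0$. Hence $\mathbf E|\langle\rho,v\rangle|\le\delta\sqrt d$ for every sign vector $v$. Lemma 1 now gives

$$\mathbf E\|F_J\|_{\infty\to1}\le64d\cdot\delta\sqrt d+4d\cdot\delta\sqrt{64d}=96\,\delta d^{3/2}.$$

The sum in (7) therefore has expectation at most $3\delta N\sqrt d$. Markov's inequality finishes the proof, since $300\delta<0.01$. ∎

**Checking the constraints.** Introduce sign variables $\xi=(x,y,a)$, with $x\in\{\pm1\}^{2N}$, $y\in\{\pm1\}^{N/16}$, and $a\in\{\pm1\}^{N\times3}$. Define

$$\ell_i(\xi)=x_i+x_{N+i}+\sum_{j\in\Gamma(i)}y_j+2(a_{i1}+a_{i2}+a_{i3}),\qquad\Phi(\xi)=\sum_{i=1}^N\ell_i(\xi)^2.$$

Say that constraint $i$ *holds* if $x_ix_{N+i}=\chi(y)_i$. In that case the six signs in $\ell_i$ that come from $x$ and $y$ sum to $\pm2$ or $\pm6$, and some choice of $a_{i1},a_{i2},a_{i3}$ makes $\ell_i=0$. Otherwise they sum to $0$ or $\pm4$, and $\ell_i^2\ge4$ for every choice. Finally, put

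$$\theta(x)=\sum_J\|Y_J^Tx_J\|_1,$$

and note that $\theta(x)\ge\|Y^Tx\|_1$.

**Lemma 4.** *Each of the following has probability at least $0.98$.*

*(a) Under $\mathcal D_1$, some $\xi$ satisfies $\Phi(\xi)=0$ and $\|Y^Tx\|_1\ge1.93\,N\sqrt d$.*

*(b) Under $\mathcal D_0$, every $\xi$ satisfies $\theta(x)-30\sqrt d\,\Phi(\xi)\le1.81\,N\sqrt d$.*

*Proof.* (a) Let $t$, $y$, and $e$ be the choices made in generating the input. Let $x$ have first half $X^{(t)}$ and second half $X^{(t)}\circ\chi(y)$. All constraints hold, so we can choose $a$ with $\Phi(\xi)=0$. Since $\tilde YH^{(t)}=\sqrt d\,M^{(t)}$,

$$x^T\tilde YH^{(t)}=\sqrt d\,\Big(N+\sum_ie_i\Big).$$

As $\mathbf Ee_i=0.96$, this is at least $1.94\,N\sqrt d$ with probability $1-e^{-\Omega(N)}$. If (7) holds, replacing $\tilde Y$ by $Y$ loses at most $0.01\,N\sqrt d$.

(b) Fix $x$ and a vector $v_J\in\{\pm1\}^d$ for each group $J$. There are $2^{N/32}$ choices of $v=(v_J)$. The quantity

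$$\Sigma(x,v)=\sum_Jx_J^T\tilde Y_Jv_J$$

is a linear combination of the independent entries of $M$. Since $|Hv_J/\sqrt d|^2=d$, the squares of its coefficients sum to $2Nd$. Hence

$$\Pr\big[\Sigma(x,v)\ge\lambda N\sqrt d\big]\le e^{-\lambda^2N/4}.\tag{8}$$

We take two union bounds. First, there are $2^{2N+N/32}\le e^{1.41N}$ pairs $(x,v)$. By (8) with $\lambda=2.4$, all of them satisfy $\Sigma(x,v)\le2.4\,N\sqrt d$, except with probability $e^{-0.03N}$.

Second, call $x$ *close* if, for some $y$, at most $N/200$ constraints fail. A close $x$ is determined by its first half, by $y$, and by the set of failing constraints. The binary entropy of $1/200$ is less than $1/16$. So the number of pairs $(x,v)$ with $x$ close is at most

$$2^{N(1+1/16+1/16+1/32)}\le e^{0.802N}.$$

By (8) with $\lambda=1.8$, all of them satisfy $\Sigma(x,v)\le1.8\,N\sqrt d$, except with probability $e^{-0.008N}$.

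If $x$ is not close, then $\Phi(\xi)\ge N/50$, and so $30\sqrt d\,\Phi(\xi)\ge0.6\,N\sqrt d$. Thus, whether or not $x$ is close,

$$\max_v\Sigma(x,v)-30\sqrt d\,\Phi(\xi)\le1.8\,N\sqrt d.$$

If (7) holds, then $\theta(x)\le\max_v\Sigma(x,v)+0.01\,N\sqrt d$, which proves (b). ∎

**Removing signs.** The next lemma converts a quadratic program into a graph with nonnegative weights, without error.

**Lemma 5.** *Let $V_1,V_2,\dots$ be subsets of a finite set $V$ of variables. For each $k$, let $Q_k(\zeta)=\zeta^TL_k\zeta$, where $L_k$ is symmetric, has zero diagonal, is supported on $V_k\times V_k$, and has entries of absolute value at most $K_k$. Join distinct vertices $(j,s)$ and $(j',s')$ of $V\times\{\pm1\}$ by an edge of weight*

$$\sum_{k:\ j,j'\in V_k}\big(K_k-ss'(L_k)_{jj'}\big).$$

*Each summand lies in $[0,2K_k]$, and the Max-Cut of this graph equals*

$$\sum_kK_k|V_k|^2+\max_{\zeta\in\{\pm1\}^V}\sum_kQ_k(\zeta).$$

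*Proof.* For a sign vector $\sigma$ on the vertices, put $\zeta_j=(\sigma_{j,1}-\sigma_{j,-1})/2$. Expanding $\frac14\sum_{j,j'\in V_k}\sum_{s,s'}(K_k-ss'(L_k)_{jj'})(1-\sigma_{j,s}\sigma_{j',s'})$ shows that the cut $\sigma$ has weight

$$\sum_k\Big[K_k|V_k|^2-\frac{K_k}4\Big(\sum_{j\in V_k}\sum_s\sigma_{j,s}\Big)^2+Q_k(\zeta)\Big].$$

Since $\zeta\in[-1,1]^V$ and $\sum_kQ_k$ is affine in each variable, this is at most the claimed value. Equality holds for $\sigma_{j,s}=s\zeta_j^*$, where $\zeta^*$ is a maximizing sign vector. ∎

**Proof of Theorem 4(ii) for $1\le r\le2$.** Use the variables $\xi$ together with $N$ further variables $v_{tl}$, for $t\in[d]$ and $l\in[N/d]$. Let $K=30N/\sqrt d$. Apply Lemma 5 to the following forms.

- $Q_0=\sum_{i,t,l}x_iY_{it}v_{tl}$, with $V_0$ consisting of all the $x$ and $v$ variables, and $K_0=T$.
- $Q_i=-K(\ell_i^2-18)$ for $i\in[N]$, with $V_i$ consisting of the nine variables of $\ell_i$, and $K_i=4K$. The squared coefficients of $\ell_i$ sum to 18, so on sign vectors $Q_i$ is a form with zero diagonal.

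The resulting graph $G_0$ has between $12N$ and $13N$ vertices. Only the weights between $x$ vertices and $v$ vertices depend on the input, and each depends on one row of $Y$. Maximizing over $v$ shows that, for a number $\mu_0$ independent of the input,

$$\mathrm{MC}[G_0]=\mu_0+\frac Nd\max_\xi\Big(\|Y^Tx\|_1-30\sqrt d\,\Phi(\xi)\Big).$$

By Lemma 4, the gap is $0.12\,N^2/\sqrt d$.

The form $Q_0$ contributes at most $2T$ to each weight. The other forms affect $O(N)$ pairs, each by $O(K)$. By the triangle inequality,

$$W_r(G_0)=O\big(1+KN^{-1/r}\big)=O\big(1+N^{1/r'}/\sqrt d\big).$$

If $N\le64d^{r'/2}$, this is at most an absolute constant $C_1$. For $r=1$ no condition on $N$ is needed.

Suppose also that $13N\le n$. Take the largest blow-up of $G_0$ that has at most $n$ vertices, and add isolated vertices to reach $n$. This does not increase $W_r$. The blow-up factor is at least $n/(26N)$, so the gap becomes at least $n^2/(6000\sqrt d)$. The error in (1) is at most $\epsilon C_1n^2$. This is less than half the gap provided $d\le c\epsilon^{-2}$, for a small absolute constant $c$.

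Now let $d$ be the largest power of 4 not exceeding $\min\{c\epsilon^{-2},n/832\}$. Let $N$ be the largest multiple of $64d$ not exceeding $\min\{n/13,\,64d^{r'/2}\}$; this minimum is at least $64d$. Our assumptions on $\epsilon$ and $n$ make $d$ sufficiently large. We have

$$d=\Omega(\min\{n,\epsilon^{-2}\}),\qquad N=\Omega(\min\{n,\epsilon^{-r'}\}),$$

so $\Omega(Nd)=\Omega(B_r)$ bits are required. Finally, (1) is invariant under scaling, and multiplying all weights by $2\sqrt d$ makes them integers of size $O(n)$. ∎

**Removing heavy edges.** For unweighted graphs we need a substitute for the penalty $30\sqrt d\,\Phi$ that has bounded coefficients.

Write $\ell_i=t_{i1}+\dots+t_{i9}$, where each term is a variable or twice a variable. On sign vectors,

$$\sum_{k<k'}(t_{ik}-t_{ik'})^2=9\sum_kt_{ik}^2-\ell_i^2=162-\ell_i^2.$$

Divide $[N]$ into $N/d$ groups $I$ of size $d$. Let $P_I$ be the matrix whose $36d$ rows are the linear forms $t_{ik}-t_{ik'}$, for $i\in I$ and $k<k'$. Then every coordinate of $P_I\xi$ is at most 4 in absolute value, and

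$$|P_I\xi|^2=162d-\sum_{i\in I}\ell_i(\xi)^2.\tag{9}$$

A variable occurs in at most 64 of the $\ell_i$. Hence, over all the $P_I$ together, its column has at most $512$ nonzero entries, each at most 2 in absolute value.

**Lemma 6.** *There is an absolute integer constant $L$ for which one can choose vectors $g_{Il}\in\{\pm1\}^{36d}$, $l\in[Ld]$, and a number $\Psi_0$, such that*

$$\Psi(\xi)=\frac{1000}L\sum_I\sum_{l=1}^{Ld}|\langle g_{Il},P_I\xi\rangle|$$

*has the following two properties.*

*(a) If $\Phi(\xi)=0$, then $\Psi(\xi)\ge\Psi_0-0.01\,N\sqrt d$.*

*(b) For every $\xi$, $\ \Psi(\xi)\le\Psi_0-30\sqrt d\,\Phi(\xi)+0.01\,N\sqrt d$.*

*Proof.* Choose the $g_{Il}$ independently and uniformly. By (4), $\mathbf E\Psi(\xi)$ is within $4000N$ of

$$\psi(\xi)=1000\,d\sqrt{2/\pi}\sum_I|P_I\xi|.$$

Let $\Psi_0=1000N\sqrt{324d/\pi}$. By (9), $\psi(\xi)=\Psi_0$ when $\Phi(\xi)=0$. In general, (9) and the inequality $\sqrt{u-h}\le\sqrt u-h/(2\sqrt u)$ give

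$$\psi(\xi)\le\Psi_0-\frac{1000}{18\sqrt\pi}\sqrt d\,\Phi(\xi)\le\Psi_0-30\sqrt d\,\Phi(\xi).$$

Next apply Lemma 1 to the vectors $P_I^Tg_{Il}$. There are at most $6N$ coordinates, and in each of them the second moments sum to at most $2048Ld$. Therefore

$$\mathbf E\max_\xi|\Psi(\xi)-\mathbf E\Psi(\xi)|\le\frac{1000}L\cdot24N\sqrt{2048Ld}.$$

For a large constant $L$ this is at most $0.005\,N\sqrt d$. Fix a choice of the $g_{Il}$ for which the maximum is at most this value. Since $d$ is large, also $4000N\le0.005\,N\sqrt d$. Both properties follow. ∎

**Proof of Theorem 5(ii).** Use the variables $\xi$, a vector $v_J\in\{\pm1\}^d$ for each group $J$, and variables $u_{Il}$. Apply Lemma 5 to the forms

$$Q_J=x_J^TY_Jv_J,\qquad Q_I=\frac{1000}L\sum_lu_{Il}\langle g_{Il},P_I\xi\rangle.$$

Take $V_J$ to be the variables of $x_J$ and $v_J$. Take $V_I$ to be the $u_{Il}$ and the variables of the $\ell_i$, $i\in I$. All coefficients are at most $T$ in absolute value, since we may assume $L\ge 11$, so we set every $K_k$ equal to $T$.

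Each of these sets has $O(d)$ variables, and each variable lies in at most 64 of them. Hence, for an absolute constant $C_2$, the resulting graph $G_1$ has at most $C_2N$ vertices, each with at most $C_2d$ neighbors. Its weights lie in $[0,w^*]$, where $w^*=128T$. As before, each weight is either fixed or determined by one row of $Y$. Maximizing over $u$ and $v$ gives

$$\mathrm{MC}[G_1]=\mu_1+\max_\xi\big(\theta(x)+\Psi(\xi)\big),$$

with $\mu_1$ independent of the input. By Lemmas 4 and 6, with probability at least $0.98$ the maximum is at least $\Psi_0+1.92\,N\sqrt d$ under $\mathcal D_1$, and at most $\Psi_0+1.82\,N\sqrt d$ under $\mathcal D_0$.

Take the $b$-fold blow-up of $G_1$. Let the owner of each pair of weight $w$ keep it as an unweighted edge with probability $w/w^*$, independently. The result is a simple graph $G$ with at most $C_2bN$ vertices and maximum degree at most $C_2bd$.

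At most $(C_2b)^2Nd$ pairs have positive weight. By Hoeffding's inequality and a union bound over the at most $2^{C_2bN}$ cuts, with probability at least $0.99$,

$$\Big|\mathrm{MC}[G]-\frac{b^2}{w^*}\mathrm{MC}[G_1]\Big|\le(C_2b)^{3/2}N\sqrt d.$$

So if $b$ is at least an absolute constant $b_0$, the reduction has gap $0.05\,b^2N\sqrt d/w^*$.

It remains to choose the parameters. Let $c>0$ be a small absolute constant, and choose in turn:

- $d$, the largest power of 4 not exceeding $c\min\{\epsilon^{-2},\Delta\}$;
- $b=\lfloor\Delta/(64C_2d)\rfloor$, which is at least $b_0$ if $c$ is small;
- $N$, the largest multiple of $64d$ not exceeding $n/(C_2b)$. This bound is at least $64d$, because $\Delta\le n$.

Our assumptions on $\epsilon$ and $\Delta$ make $d$ sufficiently large. The graph $G$ has maximum degree at most $\Delta$ and at most $n$ vertices, and we pad it with isolated vertices. Since $b\ge\Delta/(128C_2d)$ and $N\ge n/(2C_2b)$, the gap is at least $c'n\Delta/\sqrt d$, where $c'>0$ does not depend on $c$. For small $c$ this exceeds $2\epsilon n\Delta$. Finally, $N\ge32nd/\Delta$, so the communication is

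$$\Omega(Nd)=\Omega(nd^2/\Delta)=\Omega\big(\min\{n\Delta,\ n/(\Delta\epsilon^4)\}\big).\qquad∎$$

**Proof of Theorem 4(ii) for $r\ge2$.** A simple graph has $W_r\le1$, so (1) gives error at most $\epsilon n^2$. Theorem 5(ii) with $\Delta=n$ then gives the bound $\Omega(\min\{n^2,\epsilon^{-4}\})=\Omega(B_r)$. ∎

## 5. CONCLUSION

For a constant number of passes, we have determined the space needed to estimate Max-Cut with error measured by any power mean of the weights, up to the word length. The root-mean-square weight of [12] is the smallest such mean that costs no more than the largest weight. Data-dependent sampling probabilities may help on particular graphs, but in the worst case a single pass with blindly chosen vertices is already optimal in this sense.

Some questions remain. Our upper bounds count words and our lower bounds count bits, which leaves a logarithmic factor. The loss of a factor $p$ is inherent in arguments from two-party communication, and we do not know whether $p$ passes can really divide the space by $p$. We have made no effort to optimize constants, and it would be interesting to find the largest relative error for which a bound of order $n/p$ holds. Finally, one may ask for the analogue of (2) for weighted constraint satisfaction problems of higher arity, and whether the threshold is again at $r=2$.

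## REFERENCES

[1] N. Alon, W. F. de la Vega, R. Kannan, and M. Karpinski, Random sampling and approximation of MAX-CSPs, J Comput Syst Sci 67 (2003), 212–243.

[2] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang, On sketching quadratic forms, In Proceedings of ITCS, 2016.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, An information statistics approach to data stream and communication complexity, J Comput Syst Sci 68 (2004), 702–732.

[4] X. Bei and W. Wu, The optimizer's windfall: Bounding hindsight gain under random restrictions, arXiv:2611.03468, 2026.

[5] I. Bender and R. Krauthgamer, Optimal sample complexity for Max-Cut, arXiv:2611.03205, 2026.

[6] A. Bhaskara, S. Daruki, and S. Venkatasubramanian, Sublinear algorithms for MAXCUT and correlation clustering, In Proceedings of ICALP, 2018.

[7] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, Approximability of $p\to q$ matrix norms: Generalized Krivine rounding and hypercontractive hardness, In Proceedings of SODA, 2019.

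[8] A. Bogdanov, K. Obata, and L. Trevisan, A lower bound for testing 3-colorability in bounded-degree graphs, In Proceedings of FOCS, 2002.

[9] C. Borgs, J. T. Chayes, H. Cohn, and Y. Zhao, An $L^p$ theory of sparse graph convergence I, Trans Amer Math Soc 372 (2019), 3019–3062.

[10] M. Braverman and O. Weinstein, A discrepancy lower bound for information complexity, Algorithmica 76 (2016), 846–864.

[11] Y. Cheng, M. Li, H. Lin, Z.-Y. Tai, D. P. Woodruff, and J. Zhang, Tight lower bounds for directed cut sparsification and distributed min-cut, In Proceedings of PODS, 2024.

[12] P. Drineas, R. Kannan, and M. W. Mahoney, Sampling subproblems of heterogeneous Max-Cut problems and approximation algorithms, Random Struct Algorithms 32 (2008), 307–333.

[13] Y. Fei, D. Minzer, and S. Wang, Multi-pass streaming lower bounds for approximating Max-Cut, arXiv:2503.23404, 2025.

[14] Y. Fei, D. Minzer, and S. Wang, Near-optimal space lower bounds for streaming CSPs, arXiv:2604.01400, 2026.

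[15] A. Frieze and R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999), 175–220.

[16] R. G. Gallager, Low-density parity-check codes, MIT Press, Cambridge, 1963.

[17] A. Ghosh, G. Mishra, R. Raychaudhury, and S. Sen, Tolerant bipartiteness testing in dense graphs, In Proceedings of ICALP, 2022.

[18] O. Goldreich, S. Goldwasser, and D. Ron, Property testing and its connection to learning and approximation, J ACM 45 (1998), 653–750.

[19] L. Goldstein, Bounds on the constant in the mean central limit theorem, Ann Probab 38 (2010), 1672–1689.

[20] E. Haramaty, C. H. Lee, and E. Viola, Bounded independence plus noise fools products, SIAM J Comput 47 (2018), 493–523.

[21] S. He, Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound, arXiv:2611.00682, 2026.

[22] M. Kapralov and D. Krachun, An optimal space lower bound for approximating MAX-CUT, In Proceedings of STOC, 2019.

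[23] M. Ledoux and M. Talagrand, Probability in Banach spaces, Springer, Berlin, 1991.

[24] Y. P. Liu, H.-A. Nguyen, N. G. Singer, and D. P. Woodruff, Streaming complexity separations for dense and sparse graphs, arXiv:2605.09814, 2026.

[25] A. A. Razborov, On the distributional complexity of disjointness, Theoret Comput Sci 106 (1992), 385–390.

[26] M. Rudelson and R. Vershynin, Sampling from large matrices: An approach through geometric functional analysis, J ACM 54 (2007), Article 21.
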